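# Reduction Axioms and the Darwiche–Pearl Postulates: a Betweenness Law for Belief Change on Preference Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Darwiche–Pearl postulates allow many policies of iterated belief change, and dynamic epistemic logics usually describe a policy by reduction axioms. This work asks which changes remain possible when an operator must have reduction axioms and comply with the first two postulates, on all well-founded preference models over infinitely many propositional letters. For finite models whose worlds have distinct valuations, the answer is exactly one further postulate: a world can end up between two worlds that agree on the input only if it was already between them. On these models, the only total preorders obtainable are the lexicographic revision by the input, the lexicographic revision by its negation, and refinements of the initial order. In particular, no such operator extends natural revision, restrained revision, or any AGM contraction policy that maps total preorders to total preorders.

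## 1. Introduction

Belief Change asks how an agent should adjust her beliefs to new information. The AGM postulates [1] constrain a single adjustment. Those of Darwiche and Pearl [2] also constrain the plausibility order that will guide the next one. They leave room for very different policies, among them natural [3], restrained [4] and lexicographic revision [5].

Dynamic epistemic logics bring such policies into the object language. Their standard tool is a set of *reduction axioms*, which translate statements about the changed model into statements about the original one [6, 7, 8].

Souza, Vieira and Moreira [9] connect the two traditions within Dynamic Preference Logic (DPL) [10], whose models may contain incomparable worlds and several worlds with the same valuation. They replace the semantic postulates by weaker *compliance* conditions, which they characterise by axiom schemata. For lexicographic revision, their schemata recover the known reduction axioms.

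In this work, we ask which other compliant operators have reduction axioms. Compliance concerns rationality and reduction concerns expressive power, so one might expect the two requirements to be independent. We show that together they entail a new and restrictive postulate, which we call *Betweenness*.

We assume infinitely many propositional letters, and consider operators that have reduction axioms and comply with the first two Darwiche–Pearl postulates on all preference models. A model is *injective* if its worlds have distinct valuations. Our contributions are the following.

- Such operators satisfy Betweenness on finite injective models (Theorem 9).
- If such an operator makes the agent believe its input, it is recalcitrant whenever she previously disbelieved that input: no world falsifying the input remains as plausible as any world satisfying it. This holds on all preference models (Theorem 11).
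- If such an operator is an AGM contraction, it turns some total preorder into one that is not even ranked (Theorem 15).
- Betweenness is the only obstruction. Every change of a finite injective model that satisfies it and the two postulates is made by such an operator (Theorem 19). Only three kinds of change produce a total preorder (Corollary 20).

The negative results also have versions that use only Darwiche and Pearl's original postulates on conditional beliefs.

Sections 2 and 3 present the postulates and the logic. Section 4 contains the results and examines their assumptions. Section 5 discusses related work, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Let $P$ be a set of propositional letters and $\mathcal L_0$ the propositional language over it. Except in Section 4.5, $P$ is infinite.

**Definition 1.** A *preference model* is a tuple $M=\langle W,\le,v\rangle$, where $W\neq\emptyset$, $\le$ is a preorder on $W$ whose strict part $<$ is well-founded, and $v:P\to 2^W$. It is *injective* if any two worlds differ on some letter. A *Grove model* is an injective model whose preorder is total.

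Lower worlds are more plausible. Worlds $x,y$ are *tied* if $x\le y\le x$. We write $[\![\varphi]\!]$ for the set of worlds satisfying $\varphi$, and $Min_\le X$ for the set of minimal elements of $X$. The sets $[\![\varphi]\!]$ and $[\![\neg\varphi]\!]$ are the two *sides* of an input $\varphi\in\mathcal L_0$.

### 2.1. Iterated Belief Revision

Fix $M$ and $\varphi$. The postulates constrain the new preorder $\preceq$ on $W$, whose strict part is $\prec$.

- $\mathtt{(Faith)}$ If $[\![\varphi]\!]\ne\emptyset$, then $Min_\preceq W=Min_\le[\![\varphi]\!]$.
- $\mathtt{(DP1)}$ If $x,y\vDash\varphi$, then $x\preceq y$ iff $x\le y$.
- $\mathtt{(DP2)}$ If $x,y\vDash\neg\varphi$, then $x\preceq y$ iff $x\le y$.
- $\mathtt{(DP3)}$ If $x\vDash\varphi$, $y\vDash\neg\varphi$ and $x<y$, then $x\prec y$.
- $\mathtt{(DP4)}$ If $x\vDash\varphi$, $y\vDash\neg\varphi$ and $x\le y$, then $x\preceq y$.

We call these five the *revision postulates*. The *lexicographic revision* by $\varphi$ is the unique preorder satisfying $\mathtt{(DP1)}$, $\mathtt{(DP2)}$ and Recalcitrance [5]:

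- $\mathtt{(Rec)}$ If $x\vDash\varphi$ and $y\vDash\neg\varphi$, then $x\prec y$.

On total preorders, *natural revision* moves $Min_\le[\![\varphi]\!]$ to the bottom and changes nothing else. *Restrained revision* also breaks the remaining ties between the sides in favour of $\varphi$.

### 2.2. Iterated Belief Contraction

The semantic form of AGM contraction is:

- $\mathtt{(GR)}$ $Min_\preceq W=Min_\le W\cup Min_\le[\![\neg\varphi]\!]$.

The postulates $\mathtt{(CR1)}$–$\mathtt{(CR4)}$ of Chopra et al. [11] are $\mathtt{(DP1)}$–$\mathtt{(DP4)}$ with the sides exchanged. Together with $\mathtt{(GR)}$, they form the *contraction postulates*. Thus $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$ belong to both lists.

## 3. Dynamic Preference Logic

The *static* language $\mathcal L_\le$ extends $\mathcal L_0$ with the modalities $A$, $[\le]$ and $[<]$. At a world $w$, they quantify respectively over all worlds, over the worlds $u\le w$, and over the worlds $u<w$. Their duals are $E$, $\langle\le\rangle$ and $\langle<\rangle$. Minimality and belief are defined by
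$$\mu\psi=\psi\wedge\neg\langle<\rangle\psi,\qquad B(\chi\mid\psi)=A(\mu\psi\to\chi),\qquad B\chi=B(\chi\mid\top).$$

**Definition 2.** A *dynamic operator* $\star$ assigns to each preference model $M=\langle W,\le,v\rangle$ and each $\varphi\in\mathcal L_0$ a preference model $M_{\star\varphi}=\langle W,\le_{\star\varphi},v\rangle$. The language $\mathcal L_\le(\star)$ adds modalities $[\star\varphi]$, with $M,w\vDash[\star\varphi]\xi$ iff $M_{\star\varphi},w\vDash\xi$.

Given $\star$, a formula is *valid* if it holds at every world of every preference model. The operator *satisfies* a postulate if $\le_{\star\varphi}$ does for every $M$ and $\varphi$. We define compliance through the schemata that characterise it in [9, Section 4.1].

**Definition 3.** An operator $\star$ is *DP1-compliant* if the formulas
$$[\star\varphi]\Box\xi\to\big(\theta\to\Box(\theta\to[\star\varphi]\xi)\big),\qquad
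\Box[\star\varphi]\xi\to\big(\theta\to[\star\varphi]\Box(\theta\to\xi)\big)$$
are valid for all $\varphi\in\mathcal L_0$, $\xi\in\mathcal L_\le(\star)$ and $\Box\in\{[\le],[<]\}$, where $\theta=\varphi$. It is *DP2-compliant* if the same holds with $\theta=\neg\varphi$.

These formulas are true in any model on which the change by $\varphi$ satisfies the corresponding postulate [9]. We also use Darwiche and Pearl's syntactic postulates and Success, read as validities for all $\varphi,\psi,\chi\in\mathcal L_0$:

- $\mathtt{(C1)}$ $[\star\varphi]B(\chi\mid\varphi\wedge\psi)\leftrightarrow B(\chi\mid\varphi\wedge\psi)$.
- $\mathtt{(C2)}$ $[\star\varphi]B(\chi\mid\neg\varphi\wedge\psi)\leftrightarrow B(\chi\mid\neg\varphi\wedge\psi)$.
- $\mathtt{(Succ)}$ $E\varphi\to[\star\varphi]B\varphi$.

**Fact 4** (cf. [9]). *On a finite injective model, a DP1-compliant operator satisfies $\mathtt{(DP1)}$, and an operator satisfying $\mathtt{(C1)}$ leaves $<$ unchanged on $[\![\varphi]\!]$. The same holds for DP2-compliance, $\mathtt{(DP2)}$, $\mathtt{(C2)}$ and $[\![\neg\varphi]\!]$.*

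### 3.1. Operators with Reduction Axioms

We use a weak notion of reduction for the negative results and a strong one for the constructions.

**Definition 5.** An operator $\star$ is *reducible* if, for every $\varphi\in\mathcal L_0$ and every static $\xi$, there is a static $\xi'$ such that $[\star\varphi]\xi\leftrightarrow\xi'$ is valid.

It is *programmable* if, for every $\varphi$ and $R\in\{\le,<\}$, there are finitely many triples $(\alpha_i,S_i,\beta_i)$ such that in every model $M$,
$$u\,R_{\star\varphi}\,w\quad\text{iff}\quad\text{for some }i:\ M,u\vDash\alpha_i,\ \ u\,S_i\,w\ \text{ and }\ M,w\vDash\beta_i .$$
Here $\alpha_i,\beta_i$ are static, and $S_i$ is $\le$, $<$ or the universal relation.

A programmable operator is given by iteration-free programs of Propositional Dynamic Logic (PDL). As in van Benthem and Liu [7], it has the reduction axioms
$$[\star\varphi]\langle R\rangle\xi\leftrightarrow\bigvee_i\big(\beta_i\wedge\langle S_i\rangle(\alpha_i\wedge[\star\varphi]\xi)\big).\tag{1}$$

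Most of our negative results need even less than reducibility.

**Definition 6.** Let $Q\subseteq P$. A *$Q$-covering* $\pi:N\to M$ is a surjection between the worlds of two preference models that preserves the truth values of the letters in $Q$ and satisfies
$$\pi[\{u'\mid u'\,R\,u\}]=\{w\mid w\,R\,\pi u\}$$
for every world $u$ of $N$ and $R\in\{\le,<\}$.

An operator $\star$ is *finitely invariant* if, for every $\varphi$ and every static $\xi$, there is a finite $Q$ such that $[\star\varphi]\xi$ has the same truth value at $u$ and $\pi u$, for every $Q$-covering $\pi$ between finite models and every $u$.

Coverings are surjective bounded morphisms, so a $Q$-covering preserves the truth values of static formulas with letters in $Q$ [12].

**Fact 7.** *Programmable operators are reducible, and reducible operators are finitely invariant.*

The next lemma lets us pass from finite models to arbitrary ones. It is a finite model argument of the usual kind (cf. [13]).

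**Lemma 8.** *If $\star$ is reducible, every formula of $\mathcal L_\le(\star)$ that is true throughout all finite injective models is valid.*

## 4. Iterated Belief Change with Reduction Axioms

We first derive the new postulate, then draw its consequences for revision and contraction, and finally prove its converse.

### 4.1. The Betweenness Postulate

Consider the Grove model $b<a_0<a_1$ in which only $a_0$ and $a_1$ satisfy $\varphi$. Natural revision turns it into $a_0\prec b\prec a_1$. Suppose that a reducible operator does the same.

Now place $b$ below two mutually incomparable chains $a_0<a_1$ and $a_0'<a_1'$. Let the copies differ only on a letter that the relevant reduction does not mention. After revision, $b$ must lie below both $a_1$ and $a_1'$, and above at least one of $a_0$ and $a_0'$. Transitivity then links the two chains. This creates a comparison between $\varphi$-worlds, which $\mathtt{(C1)}$ forbids.

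The difficulty is that $b$ was moved between two worlds of the other side. We therefore introduce the postulate of *Betweenness*:

- $\mathtt{(Bet)}$ If $x$ and $z$ are on the same side and $x\preceq y\preceq z$, then $x\le y\le z$.

**Theorem 9.** *Let $\star$ be finitely invariant, and let $x,y,z$ be worlds of a finite injective model with $x,z\vDash\varphi$.*

*(a) If $\star$ is DP1-compliant and $x\le_{\star\varphi}y\le_{\star\varphi}z$, then $x\le y\le z$.*

*(b) If $\star$ satisfies $\mathtt{(C1)}$ and $x<_{\star\varphi}y<_{\star\varphi}z$, then $x\le y\le z$.*

*The same holds for $x,z\vDash\neg\varphi$, with DP2-compliance and $\mathtt{(C2)}$.*

By Lemma 8, Betweenness has a counterpart on all preference models.

**Corollary 10.** *If $\star$ is reducible and DP1-compliant, the following is valid for all $\varphi\in\mathcal L_0$ and $\xi,\zeta\in\mathcal L_\le(\star)$:*
$$\Big(\varphi\wedge[\star\varphi]\langle\le\rangle\big(\xi\wedge\langle\le\rangle(\varphi\wedge\zeta)\big)\Big)\to\langle\le\rangle\big([\star\varphi]\xi\wedge\langle\le\rangle(\varphi\wedge[\star\varphi]\zeta)\big).$$

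### 4.2. Consequences for Iterated Belief Revision

One of the two schemata for Recalcitrance in [9] is $\varphi\to[\star\varphi][\le]\varphi$. Reduction axioms force it for every input that contradicts the agent's beliefs.

**Theorem 11.** *Let $\star$ be reducible and satisfy $\mathtt{(Succ)}$.*

*(a) If $\star$ is DP1- and DP2-compliant, then $B\neg\varphi\to(\varphi\to[\star\varphi][\le]\varphi)$ is valid. Hence $\mathtt{(Rec)}$ holds whenever $M\vDash B\neg\varphi$ and $\le_{\star\varphi}$ is total. If such an $M$ is finite and injective, $\le_{\star\varphi}$ is its lexicographic revision by $\varphi$.*

*(b) If $\star$ satisfies $\mathtt{(C1)}$ and $\mathtt{(C2)}$, then $B\neg\varphi\to(\varphi\to[\star\varphi][<]\varphi)$ is valid.*

Neither formula follows from the revision postulates alone. The operator that revises total models naturally and all other models lexicographically satisfies those postulates and refutes both formulas.

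Natural and restrained revision agree on the three-world model of Section 4.1, so Theorem 9(b) gives the following.

**Corollary 12.** *No finitely invariant operator satisfying $\mathtt{(C1)}$ agrees with natural revision, or with restrained revision, on all finite Grove models.*

We can also determine how much of the standing of the $\neg\varphi$-worlds a revision can retain. Let $\gamma_\varphi=[\le]\langle\le\rangle\varphi$.

**Definition 13.** *Grounded revision* $\circledast$ sets $u\le_{\circledast\varphi}w$ iff one of the following holds:

1. $u$ and $w$ are on the same side and $u\le w$;
2. $u\vDash\varphi$ and $w\vDash\neg\varphi$, and either $u\le w$, or both $u\vDash\mu\varphi$ and $w\nvDash\gamma_\varphi$;
3. $u\vDash\neg\varphi\wedge\gamma_\varphi$, $w\vDash\varphi\wedge\neg\mu\varphi$ and $u\le w$.

**Proposition 14.** *Grounded revision is a programmable operator satisfying the revision postulates. Moreover, let $\star$ be finitely invariant, DP1- and DP2-compliant, and satisfy $\mathtt{(Faith)}$. In every finite injective model, if $y\vDash\neg\varphi$, $z\vDash\varphi$ and $y\le_{\star\varphi}z$, then $y\le_{\circledast\varphi}z$.*

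### 4.3. Consequences for Iterated Belief Contraction

Souza et al. [9] observe that the postulate for lexicographic contraction conflicts with $\mathtt{(DP1)}$ on preference models. For finitely invariant operators, every contraction that preserves totality meets such a conflict.

The conflict persists if ties may be replaced by incomparabilities. Call a finite preorder *ranked* if there is a map $r:W\to\mathbb N$ with $x\prec y$ iff $r(x)<r(y)$. This is the condition underlying rational monotonicity [14].

**Theorem 15.** *Let $\star$ be finitely invariant and satisfy $\mathtt{(GR)}$.*

*(a) If $\star$ is DP1- or DP2-compliant, and $M$ is a finite injective model with $M\vDash B\varphi\wedge E\neg\varphi$, then $\le_{\star\varphi}$ is not total.*

*(b) If $\star$ satisfies $\mathtt{(C1)}$ and $\mathtt{(C2)}$, there are a Grove model with five worlds and an input $\varphi$ for which $\le_{\star\varphi}$ is not ranked.*

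In particular, no reducible operator satisfying $\mathtt{(C1)}$ and $\mathtt{(C2)}$ agrees on all finite Grove models with natural, moderate or lexicographic contraction [15], since the proof of (b) uses $\mathtt{(GR)}$ only on the five-world model. Contraction is still possible if unranked results are accepted.

**Definition 16.** *Grounded contraction* $\ominus$ obtains $\le_{\ominus\varphi}$ from $\le$ by deleting the pairs $(u,w)$ with $u\vDash\varphi\wedge\neg\gamma_{\neg\varphi}$ and $w\vDash\neg\varphi$.

**Proposition 17.** *Grounded contraction is a programmable operator satisfying the contraction postulates.*

### 4.4. Representation Results

Call a model *reduced* if any two of its worlds differ on some static formula. Injective models are reduced.

**Proposition 18.** *Let $M$ be finite and reduced, and let $\preceq$ be a preorder satisfying $\mathtt{(DP1)}$, $\mathtt{(DP2)}$ and $\mathtt{(Bet)}$ for $M$ and $\varphi$. There is a programmable operator $\star$, satisfying $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$ on all preference models, with $M_{\star\varphi}=\langle W,\preceq,v\rangle$.*

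*If $\preceq$ satisfies the revision (respectively, contraction) postulates, $\star$ can be chosen to satisfy them on all preference models.*

For models with the same worlds and valuation, write $M'\equiv M''$ if every static formula holds at the same worlds in both. For finite injective models, this is equality.

**Theorem 19.** *Let $M=\langle W,\le,v\rangle$ be finite and reduced, let $\varphi\in\mathcal L_0$, and let $M'=\langle W,\le',v\rangle$ be a preference model. The following are equivalent.*

*(i) $M'\equiv M_{\star\varphi}$ for some finitely invariant, DP1- and DP2-compliant operator $\star$.*

*(ii) $M'\equiv\langle W,\preceq,v\rangle$ for some preorder $\preceq$ satisfying $\mathtt{(DP1)}$, $\mathtt{(DP2)}$ and $\mathtt{(Bet)}$.*

*(iii) $M'\equiv M_{\star\varphi}$ for some programmable operator $\star$ satisfying $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$.*

Thus, on a finite reduced model, nothing is gained by weakening the two postulates to compliance, or by allowing more general reductions than (1). For total outcomes, the possibilities can be listed.

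**Corollary 20.** *Let $M$ be finite and injective. A total preorder $\preceq$ equals $\le_{\star\varphi}$ for some reducible, DP1- and DP2-compliant operator $\star$ iff one of the following holds:*

1. *$\preceq$ is the lexicographic revision by $\varphi$;*
2. *$\preceq$ is the lexicographic revision by $\neg\varphi$;*
3. *$\preceq$ satisfies $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$ and is contained in $\le$, so that it only breaks ties between the sides.*

### 4.5. The Role of the Assumptions

Some incomparability is necessary for the negative results, since natural revision has reduction axioms [6] and satisfies the revision postulates on total models. Very little is needed, however. For a Grove model, the proof of Theorem 9 uses only one further model, which has no three pairwise incomparable worlds.

The infinite supply of letters is also necessary.

**Fact 21.** *Suppose that $P$ is finite, and identify the worlds of Grove models with their valuations. Every policy that maps Grove models and inputs to Grove models, and satisfies $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$, extends to a programmable, DP1- and DP2-compliant operator.*

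This escape depends on the difference between compliance and the original postulates. If $\star$ satisfies $\mathtt{(DP1)}$ on all models, the proof of Theorem 9(a) needs no spare letter, and its conclusion holds for finite $P$ as well.

## 5. Related Work

The closest work is that of Souza, Vieira and Moreira [9], from which we take dynamic operators and compliance. They derive axioms from postulates. We derive a postulate from the existence of reduction axioms. Souza, Moreira and Vieira [16] prove limitations of one particular format for operators, the transformations of priority graphs. Our negative results assume no format.

Van Benthem [6], van Benthem and Liu [7], and Girard and Rott [8] obtain reduction axioms for many policies, natural revision among them. Those results are consistent with ours. On a partial preorder, moving the minimal $\varphi$-worlds below all other worlds can create comparisons between $\varphi$-worlds and so violate $\mathtt{(C1)}$. Corollary 12 shows that every other reducible extension of natural revision violates it too.

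Glaister [17] and Booth and Chandler [18] characterise lexicographic revision by adding symmetry or independence principles for total preorders. Chandler and Booth [19] use weaker independence principles to single out natural, restrained and lexicographic revision together. Theorem 11 separates the last policy from the other two by a definability requirement. Revision of partial preorders is studied in [20, 21], with a focus on postulates and constructions.

The construction in the proof of Theorem 9 resembles Day's doubling of an interval in a lattice [22], except that our two copies are incomparable.

## 6. Final Considerations

On preference models over infinitely many letters, reduction axioms and compliance with the first two Darwiche–Pearl postulates jointly restrict how an agent may change her mind. On finite injective models, the restriction is exactly Betweenness. A compliant treatment of natural revision, restrained revision or the usual contractions must therefore add expressive power to the static language. This gives a reason to develop axiomatisations that do not rely on reduction, such as those of [9].

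Our representation theorem describes one change of one finite model at a time. We have not obtained a normal form for reducible compliant operators as a whole. In particular, we do not know whether each of them is modally equivalent, on all models at once, to a single programmable operator.

## References

[1] C. Alchourrón, P. Gärdenfors, D. Makinson, On the logic of theory change: partial meet contraction and revision functions, J. Symbolic Logic 50 (1985).

[2] A. Darwiche, J. Pearl, On the logic of iterated belief revision, Artificial Intelligence 89 (1997).

[3] C. Boutilier, Iterated revision and minimal change of conditional beliefs, J. Philosophical Logic 25 (1996).

[4] R. Booth, T. Meyer, Admissible and restrained revision, J. Artificial Intelligence Research 26 (2006).

[5] A. Nayak, M. Pagnucco, P. Peppas, Dynamic belief revision operators, Artificial Intelligence 146 (2003).

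[6] J. van Benthem, Dynamic logic for belief revision, J. Applied Non-Classical Logics 17 (2007).

[7] J. van Benthem, F. Liu, Dynamic logic of preference upgrade, J. Applied Non-Classical Logics 17 (2007).

[8] P. Girard, H. Rott, Belief revision and dynamic logic, in: Johan van Benthem on Logic and Information Dynamics, Springer, 2014.

[9] M. Souza, R. Vieira, Á. Moreira, Dynamic Preference Logic meets iterated belief change: representation results and postulates characterization, Theoretical Computer Science (2021).

[10] P. Girard, Modal Logic for Belief and Preference Change, PhD thesis, Stanford University, 2008.

[11] S. Chopra, A. Ghose, T. Meyer, K.-S. Wong, Iterated belief change and the recovery axiom, J. Philosophical Logic 37 (2008).

[12] P. Blackburn, M. de Rijke, Y. Venema, Modal Logic, Cambridge University Press, 2001.

[13] M. Souza, Choices that Make You Change Your Mind, PhD thesis, Federal University of Rio Grande do Sul, 2016.

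[14] D. Lehmann, M. Magidor, What does a conditional knowledge base entail?, Artificial Intelligence 55 (1992).

[15] R. Ramachandran, A. Nayak, M. Orgun, Three approaches to iterated belief contraction, J. Philosophical Logic 41 (2012).

[16] M. Souza, Á. Moreira, R. Vieira, Iterated belief base revision: a dynamic epistemic logic approach, AAAI 2019, arXiv:1902.06178.

[17] S. Glaister, Symmetry and belief revision, Erkenntnis 49 (1998).

[18] R. Booth, J. Chandler, On strengthening the logic of iterated belief revision: proper ordinal interval operators, KR 2018, arXiv:1807.09942.

[19] J. Chandler, R. Booth, Elementary iterated revision and the Levi identity, 2019, arXiv:1907.01224.

[20] S. Benferhat, S. Lagrue, O. Papini, Revision of partially ordered information: axiomatization, semantics and iteration, IJCAI 2005.

[21] J. Ma, S. Benferhat, W. Liu, Revision over partial pre-orders: a postulational study, SUM 2012.

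[22] A. Day, A simple solution to the word problem for lattices, Canadian Mathematical Bulletin 13 (1970).

## Appendix A. Proofs of the Results

We use three elementary observations.

- Every non-minimal element of a set of worlds lies strictly above a minimal element of that set.
- An element of a set that lies weakly below a minimal element is tied with it, and is itself minimal.
- A preorder satisfying $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$ has a well-founded strict part. An infinite descending chain would have infinitely many members on one side, and these would descend in $<$.

**Proof of Fact 4.** Each world $w$ has a propositional formula $\chi_w$ true exactly at $w$, both before and after the change. Let $x,z\vDash\varphi$. Evaluate the schemata of Definition 3 at $z$, with $\Box=[\le]$ and $\xi=\neg\chi_x$. The first says that $x\not\le_{\star\varphi}z$ implies $x\not\le z$. The second says the converse.

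For $x\ne z$, the formula $B(\chi_x\mid\varphi\wedge(\chi_x\vee\chi_z))$ holds iff $x<z$, and $\mathtt{(C1)}$ preserves its truth value. The other side is symmetric. ∎

**Proof of Fact 7.** The modality $[\star\varphi]$ leaves letters unchanged and commutes with the Boolean connectives and $A$. Together with (1), this gives reducibility by induction on $\xi$. For the second claim, let $Q$ consist of the letters of a static equivalent of $[\star\varphi]\xi$. ∎

**Proof of Lemma 8.** By eliminating innermost dynamic modalities, every formula is equivalent to a static one. So it suffices to show that a static formula $\xi$, satisfied in a preference model $M$, is satisfied in a finite injective model.

Let $\Sigma$ be the least set that contains $\xi$, is closed under subformulas, and contains $[\le]\psi$ whenever it contains $[<]\psi$. This set is finite. The *type* of a world is the set of members of $\Sigma$ true at it. For each type $t$ realised in $M$, choose a world $w_t$ of that type with least ordinal rank in $<$.

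Put $t\lhd t'$ if some world of type $t$ lies strictly below $w_{t'}$. In that case $w_t$ has smaller rank than $w_{t'}$, so the transitive closure $\lhd^+$ is a strict partial order.

Define a finite model whose worlds are the pairs $(t,s)$ such that $s$ is the type of a world tied with $w_t$. Set $(t,s)\le(t',s')$ iff $t=t'$ or $t\lhd^+t'$. Make $p$ true at $(t,s)$ iff $p\in s$. Two properties follow from the definitions:

1. If $(t,s)$ is a world, then $s$ and $t$ contain the same formulas of the forms $[\le]\psi$ and $[<]\psi$.
2. If $t\lhd^+t'$ and $t'$ contains $[\le]\psi$ or $[<]\psi$, then $t$ contains $[\le]\psi$.

We show by induction that $\psi\in\Sigma$ holds at $(t,s)$ iff $\psi\in s$. The atomic and Boolean cases are immediate. The case of $A$ holds because the second coordinates are exactly the realised types.

Let $R\in\{\le,<\}$ and $[R]\psi\in\Sigma$. If $[R]\psi\in s'$ and $(t,s)\,R\,(t',s')$, properties 1 and 2 give $[\le]\psi\in s$, and hence $\psi\in s$. If $[R]\psi\notin s'$, then by property 1 some $u\,R\,w_{t'}$ has a type $s$ omitting $\psi$. When $u<w_{t'}$, we have $(s,s)<(t',s')$. Otherwise $R$ is $\le$ and $u$ is tied with $w_{t'}$, so $(t',s)\le(t',s')$. This completes the induction.

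The finite model therefore satisfies $\xi$. Reinterpreting finitely many letters that do not occur in $\xi$ makes it injective. ∎

**Proof of Theorem 9.** Let $R$ be $\le$ in case (a) and $<$ in case (b). By Fact 4, in every finite injective model,
$$u,w\vDash\varphi\ \text{ and }\ u\,R_{\star\varphi}\,w\quad\text{imply}\quad u\le w.\tag{2}$$
Suppose that $x\,R_{\star\varphi}\,y\,R_{\star\varphi}\,z$ in $M=\langle W,\le,v\rangle$. By transitivity and (2), $x\le z$. So the interval $C=\{w\mid x\le w\le z\}$ contains $x$ and $z$. Suppose, for a contradiction, that $y\notin C$.

Choose a finite set $Q_0$ of letters that separates the worlds of $M$ and contains the letters of $\varphi$. Let $\chi_w$ be the conjunction of the $Q_0$-literals true at $w$, and put
$$\xi=\langle R\rangle(\chi_y\wedge\langle R\rangle\chi_x).$$
Then $M,z\vDash[\star\varphi]\xi$. Choose a finite $Q\supseteq Q_0$ witnessing finite invariance for this formula, and a letter $q\notin Q$.

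*Doubling the interval.* Build $N$ by adding to $W$ a disjoint copy $C'=\{c'\mid c\in C\}$. Let $\pi$ fix $W$ and send $c'$ to $c$. Call two worlds *separated* if one is in $C$ and the other is in $C'$. Define
$$u\le^N w\quad\text{iff}\quad\pi u\le\pi w\ \text{ and }\ u,w\text{ are not separated}.$$

This relation is reflexive. For transitivity, let $u\le^N t\le^N w$, so that $\pi u\le\pi t\le\pi w$. If $u$ and $w$ were separated, then $\pi u,\pi w\in C$, and hence $\pi t\in C$. Then $t$ would be separated from $u$ or from $w$, which is impossible.

Make $q$ true exactly on $C'$, and interpret all other letters through $\pi$. The model $N$ is finite and injective.

Separation is symmetric, so $u<^Nw$ iff $\pi u<\pi w$ and $u,w$ are not separated. Given a world $w$ of $N$, every world of $M$ has a preimage that is not separated from $w$. Hence $\pi$ is a $Q$-covering.

*The contradiction.* By the choice of $Q$, the formula $\xi$ holds at both $z$ and $z'$ in $N_{\star\varphi}$. The only $\chi_y$-world of $N$ is $y$, and its only $\chi_x$-worlds are $x$ and $x'$. Thus, in $N_{\star\varphi}$,
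$$y\,R_{\star\varphi}\,z,\qquad y\,R_{\star\varphi}\,z',\qquad\text{and}\qquad\big(x\,R_{\star\varphi}\,y\ \text{ or }\ x'\,R_{\star\varphi}\,y\big).$$
By transitivity, $x\,R_{\star\varphi}\,z'$ or $x'\,R_{\star\varphi}\,z$. Applying (2) to $N$ gives $x\le^Nz'$ or $x'\le^Nz$. Both pairs are separated, a contradiction.

The proof for $\neg\varphi$-worlds is the same. ∎

**Proof of Theorem 11.** Let $R$ be $\le$ in case (a) and $<$ in case (b). By Lemma 8, it suffices to prove the formulas in a finite injective model $M$. Suppose that $M\vDash B\neg\varphi$, $z\vDash\varphi$, $y\vDash\neg\varphi$ and $y\,R_{\star\varphi}\,z$.

Choose $u\in Min_\le W$ with $u=y$ or $u<y$. Then $u\vDash\neg\varphi$. By Fact 4, $u=y$ or $u<_{\star\varphi}y$, so $u\,R_{\star\varphi}\,z$.

By $\mathtt{(Succ)}$, all minimal worlds of $M_{\star\varphi}$ satisfy $\varphi$. Hence $x<_{\star\varphi}u$ for some $\varphi$-world $x$. Theorem 9, applied to $x,u,z$, gives $x\le u$. Then $x\in Min_\le W$, contradicting $B\neg\varphi$.

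The remaining claims in (a) follow from totality and Fact 4. ∎

**Proof of Proposition 14.** Write $\preceq$ for $\le_{\circledast\varphi}$ and $\gamma$ for $\gamma_\varphi$. The set $[\![\gamma]\!]$ is downward closed, and $[\![\mu\varphi]\!]$ is downward closed within $[\![\varphi]\!]$.

*Preorder.* Reflexivity is clear. Let $u\preceq t\preceq w$. If all three worlds are on one side, then $u\le w$. The table covers the other cases, with $+$ for $\varphi$ and $-$ for $\neg\varphi$.

| Sides of $u,t,w$ | Why $u\preceq w$ |
|---|---|
| $+\,+\,-$ | Either $u\le t\le w$, or $t\vDash\mu\varphi$ and $w\nvDash\gamma$. In the latter case $u\vDash\mu\varphi$. |
| $+\,-\,-$ | Either $u\le t\le w$, or $u\vDash\mu\varphi$ and $t\nvDash\gamma$. In the latter case $w\nvDash\gamma$. |
| $-\,-\,+$ | We have $u\le t\le w$ and $w\nvDash\mu\varphi$, and $t\vDash\gamma$ gives $u\vDash\gamma$. |
| $-\,+\,+$ | We have $u\le t\le w$ and $u\vDash\gamma$, and $t\nvDash\mu\varphi$ gives $w\nvDash\mu\varphi$. |
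| $+\,-\,+$ | Since $t\vDash\gamma$, we have $u\le t\le w$. |
| $-\,+\,-$ | Since $t\nvDash\mu\varphi$, we have $u\le t\le w$. |

*Postulates.* Clause 1 gives $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$, and hence well-foundedness. Clause 2 gives $\mathtt{(DP4)}$. It also gives $\mathtt{(DP3)}$, since clause 3 contributes only pairs of $\le$.

For $\mathtt{(Faith)}$, assume $[\![\varphi]\!]\neq\emptyset$. No $\neg\varphi$-world is $\preceq$-below a $\mu\varphi$-world. So, by $\mathtt{(DP1)}$, a $\varphi$-world is in $Min_\preceq W$ iff it satisfies $\mu\varphi$. Every $\neg\varphi$-world $w$ has a $\mu\varphi$-world $u\preceq w$: use the first alternative of clause 2 if $w\vDash\gamma$, and the second otherwise. Since $w\not\preceq u$, the world $w$ is not minimal.

*Programmability.* Definition 13 has the required form. For the strict part, replace $\le$ by $<$ in clauses 1 and 3. When $u\vDash\varphi$ and $w\vDash\neg\varphi$, we have $u\prec w$ iff one of the following holds:

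- $u<w$;
- $u\le w$, and $u\vDash\mu\varphi$ or $w\nvDash\gamma$;
- $u\vDash\mu\varphi$ and $w\nvDash\gamma$.

*Comparison with $\star$.* Let $y\le_{\star\varphi}z$ be as in the statement, and let $u\le y$ be any $\neg\varphi$-world. By Fact 4, $u\le_{\star\varphi}y\le_{\star\varphi}z$. By $\mathtt{(Faith)}$, $x\le_{\star\varphi}u$ for some $\varphi$-world $x$. Theorem 9 gives $x\le u\le z$.

Since $\varphi$-worlds trivially satisfy $\langle\le\rangle\varphi$, this proves $y\vDash\gamma$. Taking $u=y$ proves $y\le z$. Finally, if $z\vDash\mu\varphi$, then $z$ and hence $y$ would be minimal in $M_{\star\varphi}$, contradicting $\mathtt{(Faith)}$. So clause 3 applies. ∎

**Proof of Theorem 15.** (a) Choose $a\in Min_\le W$ and $b\in Min_\le[\![\neg\varphi]\!]$. Then $a\vDash\varphi$. If $\le_{\star\varphi}$ were total, $\mathtt{(GR)}$ would make $a$ and $b$ tied in it. Apply Theorem 9(a) to $a,b,a$ or to $b,a,b$, according to the compliance assumed. Either way $b\le a$. So $b\in Min_\le W$, contradicting $B\varphi$.

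(b) Let $\varphi$ be a letter, and take a Grove model
$$a_0<a_1<b_0<b_1<b_2$$
in which exactly $a_0$ and $a_1$ satisfy $\varphi$. Suppose that $r$ ranks $\le_{\star\varphi}$. By $\mathtt{(GR)}$, exactly $a_0$ and $b_0$ have the least rank. By Fact 4, $r(b_1)<r(b_2)$.

If $r(a_1)\le r(b_1)$, then $b_0<_{\star\varphi}a_1<_{\star\varphi}b_2$, and Theorem 9(b) gives $b_0\le a_1$. Otherwise $a_0<_{\star\varphi}b_1<_{\star\varphi}a_1$, and it gives $b_1\le a_1$. Both conclusions are false. ∎

**Proof of Proposition 17.** Write $\preceq$ for $\le_{\ominus\varphi}$ and $\gamma$ for $\gamma_{\neg\varphi}$. Reflexivity is clear. For transitivity, let $u\preceq t\preceq w$. Only the case $u\vDash\varphi$, $w\vDash\neg\varphi$ needs attention. One of the two pairs then has a $\varphi$-world below a $\neg\varphi$-world, and its lower member satisfies $\gamma$. By downward closure, $u\vDash\gamma$, so $u\preceq w$.

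Postulates $\mathtt{(CR1)}$–$\mathtt{(CR4)}$ hold because no pair is added and every deleted pair has a $\varphi$-world below a $\neg\varphi$-world. Well-foundedness follows. We check $\mathtt{(GR)}$ on each side.

Let $w\vDash\neg\varphi$. If $w\notin Min_\le[\![\neg\varphi]\!]$, it is minimal in neither order. Otherwise, let $u\preceq w$. There is a $\neg\varphi$-world $b\le u\le w$, either $u$ itself or one supplied by $\gamma$. Then $w\le b\le u$, so $w\preceq u$. Hence $w\in Min_\preceq W$.

Let $w\vDash\varphi$. If $u<w$ for some $u$, then $u\prec w$. Otherwise $w\in Min_\le W$, and every $u\preceq w$ is tied with $w$ in $\le$. If such a $u$ satisfies $\neg\varphi$, then $w\vDash\gamma$. So $w\preceq u$ in every case, and $w\in Min_\preceq W$.

Finally, $u\prec w$ iff $u\preceq w$ and either $u<w$, or both $u\vDash\neg\varphi$ and $w\vDash\varphi\wedge\neg\gamma$. Both relations therefore have the form required by Definition 5. ∎

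**Proof of Proposition 18.** We recognise by a formula a class of models that cover $M$, and lift $\preceq$ to each of them.

*Recognising the models.* Since $M$ is finite and reduced, each $w\in W$ has a static formula $\chi_w$ true in $M$ exactly at $w$. By adding conjuncts, we may assume that these formulas are pairwise inconsistent and that each entails $\varphi$ or $\neg\varphi$. Let $\delta$ be the conjunction of $A\bigvee_w\chi_w$, all formulas $E\chi_w$, and, for $x,y\in W$ and $R\in\{\le,<\}$, the formulas
$$A(\chi_y\to\langle R\rangle\chi_x)\ \text{ if }x\,R\,y,\qquad A(\chi_y\to\neg\langle R\rangle\chi_x)\ \text{ otherwise.}$$
If $N\vDash\delta$, send each world $u$ of $N$ to the unique $\pi u$ with $u\vDash\chi_{\pi u}$. This map is an $\emptyset$-covering that preserves sides. The model $M$ satisfies $\delta$, and for it $\pi$ is the identity.

*Free pairs.* Call a pair $x\preceq y$ of $M$ *free* if $x$ and $y$ are on opposite sides, every $x_0\preceq x$ is on the side of $x$, and every $y_0\succeq y$ is on the side of $y$. We need three properties.

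- (F1) If $x\preceq y$ is not free, then $x\le y$.
- (F2) If $(x,y)$ is free, $x_0\preceq x$ and $y\preceq y_0$, then $(x_0,y_0)$ is free.
- (F3) If $(x,y)$ is free, then $x\prec y$.

The last two follow from the definition. For (F1), use $\mathtt{(DP1)}$ or $\mathtt{(DP2)}$ if $x$ and $y$ are on the same side. Otherwise there is $t\preceq x\preceq y$ with $t$ on the side of $y$, or $x\preceq y\preceq t$ with $t$ on the side of $x$. In both cases $\mathtt{(Bet)}$ gives $x\le y$.

*The lifted order.* For $N\vDash\delta$, define
$$u\sqsubseteq w\quad\text{iff}\quad(\pi u,\pi w)\text{ is free, or both }\pi u\preceq\pi w\text{ and }u\le^Nw.$$
This relation is reflexive. If $u\sqsubseteq t\sqsubseteq w$ and one of the two image pairs is free, then $(\pi u,\pi w)$ is free by (F2). Otherwise $u\le^Nw$ and $\pi u\preceq\pi w$. So $\sqsubseteq$ is transitive.

On each side, no pair is free, and $u\le^Nw$ implies $\pi u\preceq\pi w$. Hence $\sqsubseteq$ satisfies $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$, and its strict part $\sqsubset$ is well-founded. For $N=M$, (F1) shows that $\sqsubseteq$ equals $\preceq$.

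We claim that
$$u\sqsubset w\quad\text{iff}\quad u\sqsubseteq w\ \text{ and }\ \pi u\prec\pi w.\tag{3}$$
The right-to-left direction holds because $\pi$ maps $\sqsubseteq$ into $\preceq$. For the converse, suppose that $u\sqsubseteq w$ and $\pi w\preceq\pi u$. By (F3), neither image pair is free. So $u\le^Nw$, and $\pi w\le\pi u$ by (F1). Since $\pi$ preserves $<$, we cannot have $u<^Nw$. Thus $w\le^Nu$, and $w\sqsubseteq u$. This proves (3).

If $x\preceq\pi w$, then $x$ has a preimage $u\sqsubseteq w$. When the pair is free, any preimage will do. Otherwise $x\le\pi w$ by (F1), and the covering supplies a preimage $u\le^Nw$. Together with (3), this shows that $\pi$ is also a covering for the new orders.

*The other postulates.* Under a covering, $u$ is minimal in $\pi^{-1}[X]$ iff $\pi u$ is minimal in $X$. So $\mathtt{(Faith)}$ and $\mathtt{(GR)}$ each pass from $\preceq$ to $\sqsubseteq$.

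Let $u\vDash\varphi$ and $w\vDash\neg\varphi$. If $\preceq$ satisfies $\mathtt{(DP4)}$, then $u\le^Nw$ gives $\pi u\preceq\pi w$, and so $u\sqsubseteq w$. If it satisfies $\mathtt{(DP3)}$, then $u<^Nw$ gives $\pi u\prec\pi w$, and so $u\sqsubset w$ by (3). Postulates $\mathtt{(CR3)}$ and $\mathtt{(CR4)}$ are symmetric.

*The operator.* On input $\psi$, let $\star$ return $\sqsubseteq$ in the models satisfying $\delta\wedge A(\varphi\leftrightarrow\psi)$. Elsewhere, let it apply $\circledast$, or $\ominus$ when the contraction postulates are wanted. By Propositions 14 and 17, $\star$ satisfies the required postulates.

The relation $\sqsubseteq$ is given by the triples $(\chi_x,\le,\chi_y)$ for $x\preceq y$, together with the triples $(\chi_x,\text{universal},\chi_y)$ for free pairs. By (3), keeping only the triples with $x\prec y$ gives $\sqsubset$. The formula $\delta\wedge A(\varphi\leftrightarrow\psi)$ has the same truth value at all worlds of a model, so the case distinction can be added to the tests. Hence $\star$ is programmable. ∎

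**Proof of Theorem 19.** Proposition 18 gives (ii)⇒(iii). Fact 7 and the remark after Definition 3 give (iii)⇒(i).

Assume (i), and suppose that (ii) fails. For each of the finitely many preorders $\preceq$ on $W$ satisfying $\mathtt{(DP1)}$, $\mathtt{(DP2)}$ and $\mathtt{(Bet)}$, choose a static formula $\xi_\preceq$ whose truth sets in $\langle W,\preceq,v\rangle$ and $M_{\star\varphi}$ differ. Choose a finite $Q$ that contains the letters of $\varphi$ and of all these formulas, and that witnesses finite invariance for every $[\star\varphi]\xi_\preceq$.

Reinterpret letters outside $Q$ to turn $M$ into an injective model $M^+$. The identity is a $Q$-covering $M^+\to M$. By Fact 4 and Theorem 9, the preorder $\preceq$ of $M^+_{\star\varphi}$ satisfies the three postulates. These depend only on $\le$ and $[\![\varphi]\!]$, so it satisfies them for $M$ too.

The formula $\xi_\preceq$ has the same truth set in $\langle W,\preceq,v\rangle$ and $M^+_{\star\varphi}$, since its letters lie in $Q$. By finite invariance, it has the same truth set in $M^+_{\star\varphi}$ and $M_{\star\varphi}$. This contradicts its choice. ∎

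**Proof of Corollary 20.** By Theorem 19 and Fact 7, we must identify the total preorders satisfying $\mathtt{(DP1)}$, $\mathtt{(DP2)}$ and $\mathtt{(Bet)}$. The two lexicographic revisions qualify, since they put no world between two worlds of the other side. Any preorder contained in $\le$ satisfies $\mathtt{(Bet)}$.

Conversely, let $\preceq$ be total and satisfy the three postulates. If it is not contained in $\le$, choose $x\preceq y$ with $x\not\le y$. By (F1), this pair is free. Let $X$ be the side of $x$ and $Y$ the side of $y$. By freeness and totality, $x$ is $\preceq$-below all of $Y$, and $y$ is $\preceq$-above all of $X$.

Suppose that $y'\preceq x'$ for some $y'\in Y$ and $x'\in X$. Then $x\preceq y'\preceq x'\preceq y$. Two applications of $\mathtt{(Bet)}$ give $x\le y'\le x'\le y$, a contradiction. Hence all of $X$ lies strictly below all of $Y$, and $\preceq$ is one of the two lexicographic revisions. ∎

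**Proof of Fact 21.** There are finitely many Grove models. For each such $M$, form the formula $\delta_M$ as in the proof of Proposition 18, taking $\chi_w$ to be the conjunction of all literals true at $w$. The formulas $\delta_M$ are pairwise inconsistent, and $N\vDash\delta_M$ yields a $P$-covering $\pi:N\to M$.

On such an $N$, put $u\le_{\star\varphi}w$ iff $\pi u\preceq\pi w$, where $\preceq$ is the order that the policy assigns to $M$ and $\varphi$. On all other models, leave the order unchanged. This operator extends the policy and is programmable. It is therefore reducible, so $P$-coverings preserve the truth values of all formulas of $\mathcal L_\le(\star)$.

The compliance schemata hold in the Grove models and in the unchanged models, because $\mathtt{(DP1)}$ and $\mathtt{(DP2)}$ hold there. Every remaining model has a $P$-covering onto a Grove model, so the schemata hold in it as well. ∎
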